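# Minimum Weight Labelings and k-Link Paths in Almost Linear Time for Polynomially Bounded Integer Monge Weights of Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider assigning ordered labels to variables so as to minimize a sum of Monge (submodular) arrays, each indexed by at most $d$ of the variables, where $d$ is fixed. Let $M$ be the sum of the side lengths of the arrays. Suppose that each entry can be evaluated in constant time and is an integer of absolute value at most $U$. We give a deterministic algorithm that runs in $M^{1+o(1)}\log U$ time, however the arrays share their variables. For a connected graph with $m$ edges and $b$ labels per vertex this is $(mb)^{1+o(1)}\log U$, whereas the known reductions to minimum cut use $mb^2$ arcs. Under the same assumptions, the algorithm finds a minimum weight $k$-link path on $n$ vertices in $n^{1+o(1)}\log U$ time, for any $k$, when the weight of a path is the sum of a Monge function over all windows of $d$ consecutive vertices. Dynamic programming for this problem uses order $n^{d-1}$ states. For real weights we obtain additive error $\varepsilon$, with $\log(U/\varepsilon)$ in place of $\log U$.

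## 1. INTRODUCTION

Let $f$ be a $d$-dimensional array of real numbers. For two index tuples $z$ and $z'$, let $z\wedge z'$ and $z\vee z'$ denote their coordinatewise minimum and maximum. The array is *Monge*, or submodular, if for all $z$ and $z'$,

$$f(z\wedge z')+f(z\vee z')\le f(z)+f(z'). \tag{1}$$

For $d=1$ this is no restriction. For $d=2$ it is the concave Monge condition.

We study two problems. In the *labeling problem* there are variables $x_1,\dots,x_N$, where $x_p\in\{1,\dots,b_p\}$, and Monge arrays $f_1,\dots,f_m$. Each array is indexed by at most $d$ of the variables, and each variable indexes some array. The weight of a labeling is the sum of the $m$ entries that it selects. The *size* $M$ of the instance is the sum of all side lengths of all arrays. Thus an array with $b^d$ entries contributes only $db$ to $M$.

The second problem concerns *$k$-link paths* $0=v_0<v_1<\dots<v_k=n$. Put $v_r=0$ for $r<0$ and $v_r=n$ for $r>k$. Call a $d$-tuple over $\{0,\dots,n\}$ *admissible* if it is nondecreasing and repeats no value other than $0$ and $n$. Admissible tuples are closed under $\wedge$ and $\vee$. A *Monge weight of order $d$* is a function $w$ on the admissible tuples that satisfies (1). The weight of a path is

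$$\sum_{r=2-d}^{k-1} w(v_r,v_{r+1},\dots,v_{r+d-1}).$$

For $d=2$ this is the usual path weight in a concave Monge directed acyclic graph.

Throughout, $d$ is a constant, and the entries are not stored but are evaluated on demand in constant time. A bound $U$ on their absolute values is given, and $U\ge2$ when the entries are integers. Arithmetic operations take constant time. For integer inputs, our algorithm uses numbers of $O(\log(MU))$ bits. Our main results are the following.

**THEOREM 1.** *Fix $d$. If the entries are integers of absolute value at most $U$, then a minimum weight labeling can be computed deterministically in $M^{1+o(1)}\log U$ time, with $O(M\log^{d+3}M\cdot\log(MU))$ evaluations.*

**THEOREM 2.** *Fix $d\ge2$. If $w$ is a Monge weight of order $d$ with integer values of absolute value at most $U$, then for any $1\le k\le n$ a minimum weight $k$-link path can be computed deterministically in $n^{1+o(1)}\log U$ time. The same bound holds for a minimum weight path with any number of links.*

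For real entries and $0<\varepsilon\le U/2$, we find a labeling or a $k$-link path within $\varepsilon$ of the minimum. The bounds are the same, with $U/\varepsilon$ in place of $U$.

The time in Theorem 1 is optimal up to the factor $M^{o(1)}\log U$. Indeed, suppose that all entries are $0$, except possibly that one array equals $-1$ on one slice across its longest side. Then $\Omega(M/d)$ evaluations are needed to determine the minimum weight.

The path problem of order two has been studied extensively. Matrix searching [1, 2] solves it in $O(nk)$ time. Bein, Larmore, and Park [8] and Aggarwal, Schieber, and Tokuyama [3] gave weakly polynomial near-linear algorithms. Schieber [20] gave a strongly polynomial algorithm that takes $n2^{O(\sqrt{\log k\log\log n})}$ time for $k=\Omega(\log n)$, and Chi and Lian [11] recently achieved $O(n\log n)$. All these algorithms use the fact that a single vertex separates the earlier part of a path from the later part. For order $d$ it takes $d-1$ vertices to do so, and dynamic programming then has order $n^{d-1}$ states. We know of no previous subquadratic algorithm for general $k$, even when $d=3$.

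The labeling problem meets the same obstacle. Suppose that $d=2$ and that every variable has $b$ labels, and regard the two-dimensional arrays as the edges of a graph. On a tree, matrix searching takes $O(M)$ time. On a general graph, the problem was reduced to minimum cut by Ishikawa [17], for convex functions of the label difference, and by Schlesinger and Flach [21], for all Monge arrays. These networks have $\Theta(b^2)$ arcs per edge. Together with almost linear time flow algorithms [9, 10], they give $(mb^2)^{1+o(1)}$ time for polynomially bounded weights, which is the best previous bound known to us. Ajanthan, Hartley, and Salzmann [5] reduced the storage to $O(b)$ per edge. Better time bounds are known in special cases, notably when the arrays are convex functions of differences and the one-dimensional terms are convex as well [4, 16].

For $d\ge4$, an exact representation by cuts need not exist, even with two labels [25]. The algorithms for sums of submodular set functions [6, 18] treat each label as an element, and their bounds are at least quadratic in $b$. First-order methods [7] have cheap iterations, but the number of iterations is polynomial in $1/\varepsilon$.

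Our algorithm uses scaling. From each array it subtracts a sum of one-dimensional arrays, leaving a nonnegative remainder. It approximates each remainder by the cut function of a graph, computes a flow, and uses the flow to subtract more. This outer loop follows Axiotis *et al.* [6], who used the graph approximation of set functions due to Devanur *et al.* [12]. There are two new ingredients. First, for a Monge array with sides of length $b$, the approximating graph needs only $O(b\log M)$ arcs, and it can be found from a near-linear number of entries. Second, one such graph serves all positions along a path simultaneously. The path problem therefore leads to a circulation on $O(n)$ nodes instead of a cut on $kn$ nodes.

Unlike the algorithms of [11, 20], ours is not strongly polynomial, and it does not improve on them for a single path of order two. We leave open whether the dependence on $U$ can be removed from Theorem 2, and whether the dependence on $d$ can be made polynomial.

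We describe four applications:

I. Labeling a graph with arbitrary data costs and convex smoothness costs.

II. Choosing production levels under shared concave costs.

III. Designing staggered multiple-description quantizers.

IV. Quantization with a limit on the local density of thresholds.

Section 2 develops the sparse approximation of Monge arrays. Section 3 presents the algorithm and derives both theorems, and Section 4 contains the applications.

## 2. PROPERTIES OF MONGE ARRAYS

In this section the arrays are defined on a box $B=\prod_{j=1}^d\{0,\dots,b_j\}$, where every $b_j\ge1$. Let $\bot$ and $\top$ be the least and the greatest tuple of $B$. Let $\beta=1+\sum_j b_j$, and write $\|z\|=\sum_j z_j$.

DEFINITION 1. An array $y$ is *separable* if $y(z)=\sum_j y_j(z_j)$ for some one-dimensional arrays $y_j$. An array $g$ is *reduced* if it is Monge and nonnegative and $g(\bot)=g(\top)=0$.

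A separable array satisfies (1) with equality, so subtracting it preserves the Monge property. The first lemma is a form of the greedy construction of Edmonds [15].

**LEMMA 1.** *Given a Monge array $f$ with $|f|\le U$, we can compute in $O(\beta)$ time a separable array $y$ such that $f-y$ is reduced and at most $(2d+2)U$.*

*Proof.* Let $y(z)=f(\bot)+\sum_j \eta_j(z_j)$, where

$$\eta_j(s)=f(b_1,\dots,b_{j-1},s,0,\dots,0)-f(b_1,\dots,b_{j-1},0,0,\dots,0).$$

Applying (1) to $(z_1,\dots,z_j,0,\dots,0)$ and $(b_1,\dots,b_{j-1},0,\dots,0)$ gives

$$\eta_j(z_j)\le f(z_1,\dots,z_j,0,\dots,0)-f(z_1,\dots,z_{j-1},0,\dots,0).$$

Summing over $j$ gives $y\le f$, with equality at $\bot$ and at $\top$. Finally, $|y|\le(2d+1)U$. ∎

The next lemma combines the monotonicity of minimizers [23] with divide and conquer, as in the multidimensional searching of [2].

**LEMMA 2.** *Let $f$ be Monge. Let $[l^r,u^r]$, for $1\le r\le R$, be nonempty subboxes of $B$ with $l^1\le\dots\le l^R$ and $u^1\le\dots\le u^R$. The minima of $f$ over all these boxes can be computed in $O((\beta+R)\log^d(\beta+R))$ time.*

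*Proof.* By (1), the minimizers in a box are closed under $\wedge$, so box $r$ has a least minimizer $z^r$. Let $r<r'$. Then $z^r\wedge z^{r'}$ lies in box $r$, and $z^r\vee z^{r'}$ lies in box $r'$. By (1), the former is a minimizer in box $r$. Hence $z^r\le z^{r'}$.

Call such a sequence of boxes a *batch*, and call $\|u^R-l^1\|+R$ its *length*. Let $J=1+\log_2(\beta+R)$, for the $R$ of the given batch. We show by induction on $q$ that if each box has only one value in each coordinate $j>q$, then the least minimizers can be found with at most $(2J)^q$ evaluations per unit of length. For $q=0$ each box is a single point.

Let $q\ge1$. To solve one box $[l,u]$, slice it according to coordinate $q$. The slices form a batch of at most $\beta$ boxes and of length at most $2\|u-l\|+1$, to which the induction hypothesis applies. The least minimizer of the box is the least minimizer of the first slice that attains the minimum.

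To solve a batch, solve its middle box and then recurse on the two halves. Before solving a box, restrict it to the tuples lying between the nearest minimizers already found on its left and on its right. By monotonicity, this retains its least minimizer. The boxes solved at one level of the recursion lie between successive members of a nondecreasing sequence. Their values of $\|u-l\|$ therefore sum to at most $\|u^R-l^1\|$, and their slicings have total length at most twice the length of the batch. There are at most $J$ levels, which completes the induction. The other work is proportional to the number of evaluations. ∎

Now let $g$ be reduced. For distinct coordinates $i$ and $j$, define

$$H_{ij}(s,t)=\min\{g(z): z_i\ge s,\ z_j\le t\},\qquad H_i(s)=\min\{g(z):z_i=s\}.$$

Note that $H_i(0)=H_i(b_i)=0$. The following is the analogue for ordered labels of the approximation in [12].

**LEMMA 3.** *For every $z\in B$, each of the $d^2$ numbers $H_{ij}(z_i,z_j)$ and $H_i(z_i)$ lies between $0$ and $g(z)$, and their sum is at least $g(z)$.*

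*Proof.* The tuple $z$ is feasible in each minimization, which gives the first claim. Let $z^{ij}$ attain $H_{ij}(z_i,z_j)$, and let $z^{ii}$ attain $H_i(z_i)$. The tuple $\bigwedge_j z^{ij}$ is at most $z$ and agrees with $z$ in coordinate $i$. Thus $z=\bigvee_i\bigwedge_j z^{ij}$. Since $g\ge0$, inequality (1) bounds both $g(u\wedge u')$ and $g(u\vee u')$ by $g(u)+g(u')$. Repeated application gives $g(z)\le\sum_{i,j}g(z^{ij})$. ∎

**LEMMA 4.** *The array $H=H_{ij}$ is Monge, nondecreasing in its first argument, and nonincreasing in its second. Also, $H(0,t)=H(s,b_j)=0$ for all $s$ and $t$.*

*Proof.* Monotonicity follows from the definition, and the zero values are attained at $\bot$ and $\top$. Let $s\le s'$ and $t\le t'$. Let $u$ attain $H(s,t')$, and let $u'$ attain $H(s',t)$. Then $u\wedge u'$ is feasible for $(s,t)$, and $u\vee u'$ is feasible for $(s',t')$. By (1), $H(s,t)+H(s',t')\le H(s,t')+H(s',t)$. ∎

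In general, representing $H_{ij}$ exactly as a cut function between two chains takes $b_ib_j$ arcs. We show that a linear number of arcs suffices for one scale of values. The construction resembles a shallow cutting [19] for dominance ranges.

**LEMMA 5.** *Let $H=H_{ij}$ and $\lambda>0$. In $O(\beta\log^{d+1}\beta)$ time we can find at most $b_i$ pairs $(s_r,t_r)$, with $1\le s_r\le b_i$ and $1\le t_r\le b_j$, such that the count*

$$\nu(x,x')=|\{r: x\ge s_r \text{ and } x'<t_r\}|$$

*has the following two properties for all $x$ and $x'$.*

1. $\lambda\,\nu(x,x')\le 2H(x,x')$.
2. *If $H(x,x')\ge2\lambda$, then $\nu(x,x')\ge1$.*

*Proof.* Set $t_0=0$. Given $t_{r-1}$, stop if $H(b_i,t_{r-1})<2\lambda$. Otherwise let

$$s_r=\min\{s:H(s,t_{r-1})\ge2\lambda\},\qquad t_r=\min\{t:H(s_r,t)<\lambda\}.$$

By Lemma 4, these values exist, $s_r\ge1$, and both sequences are strictly increasing.

Suppose that $H(x,x')\ge2\lambda$, and let $t_{r-1}$ be the last of $t_0,t_1,\dots$ that is at most $x'$. Then $H(x,t_{r-1})\ge2\lambda$. Hence the construction produces an $r$th pair, with $s_r\le x$ and $t_r>x'$. This proves Property 2.

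For Property 1, suppose that $\nu=\nu(x,x')\ge1$. The indices counted by $\nu$ form an interval $p,\dots,q$. By the choice of $t_p$,

$$H(x,x')\ge H(s_p,t_p-1)\ge\lambda.$$

For $p<r\le q$, we have $s_r\le x$, so the Monge property of $H$ gives

$$H(x,t_{r-1})-H(x,t_r)\ge H(s_r,t_{r-1})-H(s_r,t_r)>\lambda.$$

Summing these inequalities gives $H(x,x')\ge H(x,t_p)\ge(\nu-1)\lambda$. Since $\max\{1,\nu-1\}\ge\nu/2$, Property 1 follows.

It remains to compute the pairs. For $\mu>0$, let $T_\mu(s)=\min\{t:H(s,t)<\mu\}$. This function is nondecreasing in $s$, and $H(s,t)\ge\mu$ if and only if $t<T_\mu(s)$. Thus the pairs can be read off from $T_\lambda$ and $T_{2\lambda}$ in linear time.

We determine the binary digits of $T_\mu(s)$ for all $s$ together, starting from the most significant digit. Suppose that we know $a(s)$, the value $T_\mu(s)$ rounded down to a multiple of $2^{l+1}$. The next digit is $1$ if and only if $H(s,t(s))\ge\mu$, where $t(s)=\min\{a(s)+2^l-1,\,b_j\}$. The function $t(s)$ is nondecreasing, so the boxes $\{z:z_i\ge s,\ z_j\le t(s)\}$ form a batch. One application of Lemma 2 therefore gives the next digit for every $s$. There are $O(\log\beta)$ digits. ∎

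DEFINITION 2. An *arc* of $B$ is a quadruple $a=(i,s;j,t)$ with $1\le s\le b_i$ and $1\le t\le b_j$, where possibly $i=j$. A tuple $z$ *cuts* $a$ if $z_i\ge s$ and $z_j<t$. Given a list of arcs with capacities, let $c(z)$ be the total capacity of the arcs that $z$ cuts.

**PROPOSITION 6.** *Let $g$ be a reduced array of dimension at most $d$. Let $\delta>0$, let $L$ be a positive integer, and let $K=8d^4L$. In $O(L\beta\log^{d+1}\beta)$ time we can construct $O(L\beta)$ arcs, with capacities in $\{\delta,2\delta,\dots,2^{L-1}\delta\}$, such that for every $z$:*

1. $c(z)\le g(z)$.
2. *If $c(z)<2^{L-1}\delta$, then $g(z)\le K(c(z)+\delta)$.*

*Proof.* For each level $0\le l<L$, let $\lambda_l=2d^2L\cdot2^l\delta$. All arcs of level $l$ have capacity $2^l\delta$. For each pair $i\ne j$, include the arcs $(i,s_r;j,t_r)$ given by Lemma 5 with $\lambda=\lambda_l$. For each $i$, include the arc $(i,s;i,s+1)$ for every $s$ with $H_i(s)\ge\lambda_l$. Such an $s$ satisfies $0<s<b_i$, and $z$ cuts this arc exactly when $z_i=s$. Hence the two properties of Lemma 5 also hold for these arcs, with $H_i$ in place of $H$. The values $H_i(s)$ are computed by Lemma 2.

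There are at most $d^2L$ groups of arcs. By Lemmas 3 and 5, each group contributes at most

$$2^l\delta\cdot\frac{2g(z)}{\lambda_l}=\frac{g(z)}{d^2L}$$

to $c(z)$. This proves the first claim.

For the second claim, let $l$ be the least level with $2^l\delta>c(z)$. Then $2^l\delta\le2c(z)+\delta$, and $z$ cuts no arc of level $l$. Consequently each of the numbers in Lemma 3 is less than $2\lambda_l$, and

$$g(z)\le2d^2\lambda_l=4d^4L\cdot2^l\delta\le K(c(z)+\delta).\qquad∎$$

## 3. THE ALGORITHM

Both theorems follow from an algorithm for one problem, in which several paths are chosen together.

DEFINITION 3. In the *coupled path problem* we are given integers $1\le k_p\le n_p$, for $1\le p\le N$. A *solution* $P$ consists of one path

$$0=v_p(0)<v_p(1)<\dots<v_p(k_p)=n_p$$

for each $p$. We put $v_p(r)=0$ for $r<0$ and $v_p(r)=n_p$ for $r>k_p$.

We are also given Monge arrays $f_1,\dots,f_m$ of dimension at most $d$. Coordinate $j$ of $f_e$ is attached to a path $p(e,j)$. It ranges over $\{0,\dots,n_{p(e,j)}\}$ and has an integer *shift* $o(e,j)$. Let $M=\sum_{e,j}n_{p(e,j)}$. We assume that $M\ge2$, that every path has a coordinate attached to it, and that $|o(e,j)|\le M$.

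The $r$th *window* of $f_e$ is the tuple $z_e(r)$ whose $j$th coordinate is $v_{p(e,j)}(r+o(e,j))$. The weight of $P$ is

$$F(P)=\sum_{e=1}^m\ \sum_{r=-2M}^{2M}f_e(z_e(r)).$$

This range of $r$ lets every coordinate run through its entire path. There are at most $5M^2$ windows in all. The algorithm never enumerates them.

**THEOREM 3.** *Fix $d$. Suppose that $|f_e|\le U$ for all $e$, and let $0<\varepsilon\le U/2$. A solution of the coupled path problem within $\varepsilon$ of the minimum weight can be computed deterministically in $M^{1+o(1)}\log(U/\varepsilon)$ time, with $O(M\log^{d+3}M\cdot\log(MU/\varepsilon))$ evaluations.*

We use the following result of van den Brand *et al.* [9], which is a deterministic version of the result of Chen *et al.* [10]. *In a directed network with $m'$ arcs and polynomially bounded integer demands, capacities, and costs, an integral minimum cost flow can be computed deterministically in $m'^{\,1+o(1)}$ time.*

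The algorithm maintains separable arrays $y_e(z)=\sum_jy_{e,j}(z_j)$ such that every $g_e=f_e-y_e$ is reduced. Define

$$S(P)=\sum_{e,r}y_e(z_e(r)),\qquad \Lambda=\min_P S(P),\qquad F^*=\min_P F(P).$$

Then

$$F(P)-\Lambda=\big(S(P)-\Lambda\big)+\sum_{e,r}g_e(z_e(r)). \tag{2}$$

In particular, $\Lambda\le F^*$.

Let $L$ be the least positive integer with $2^{L-1}\ge192\,d^4LM^2$, and let $K=8d^4L$. Both are $O(\log M)$. The algorithm consists of stages. A stage has a parameter $\Delta$ satisfying

$$F^*-\Lambda\le\Delta, \tag{3}$$

and it ends with a solution $P$ such that $F(P)-\Lambda\le\Delta/2$. If $\Delta\le2\varepsilon$, we output $P$. Otherwise we halve $\Delta$ and begin the next stage.

Initially the arrays $y_e$ are given by Lemma 1, and $\Delta=10(d+1)M^2U$. Applying (2) to a minimizer of $S$ shows that (3) holds. Within a stage we set $\delta=\Delta/2^{L-1}$, so that

$$6KM^2\delta\le\Delta/4. \tag{4}$$

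A stage repeats three steps.

*Step 1.* Build a sparse network that approximates the right-hand side of (2).

*Step 2.* Compute a minimum cost circulation in this network, together with a solution $P$.

*Step 3.* Either end the stage with $P$, or use the circulation to increase $\Lambda$.

The details of these steps follow.

**Step 1.** The network has a root and a node $(p,s)$ for each $p$ and each $1\le s\le n_p$. A solution assigns *heights* to the nodes: the root has height $0$, and

$$h(p,s)=\min\{r:v_p(r)\ge s\}.$$

For $1\le s<n_p$, the difference $h(p,s+1)-h(p,s)$ is $1$ if $s$ lies on path $p$, and is $0$ otherwise. Thus solutions correspond bijectively to the integer vectors $h$ that vanish at the root and satisfy

$$h(p,1)=1,\qquad h(p,n_p)=k_p,\qquad 0\le h(p,s+1)-h(p,s)\le1. \tag{5}$$

Each arc $a$ of the network has a capacity $c_a$ and an integer length $\ell_a$. Its *tension* under $h$ is

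$$\sigma_a=h(\text{head of }a)-h(\text{tail of }a)-\ell_a .$$

Write $x^+=\max\{x,0\}$. There are three kinds of arcs.

*Rigid arcs.* Using the root, write each condition in (5) as two inequalities of the form $h(u')-h(u)\le\ell$. For each inequality, include an arc from $u$ to $u'$ of length $\ell$ and capacity $2\Delta$. An integer vector that vanishes at the root represents a solution exactly when no rigid arc has positive tension.

*Vertex arcs.* Let $Y_p(s)$ be the sum of $y_{e,j}(s)$ over the coordinates attached to path $p$. As $r$ varies, each such coordinate visits each interior vertex of the path exactly once. The numbers of its visits to $0$ and to $n_p$ do not depend on $P$. Hence, up to an additive constant, $S(P)$ is the sum of $Y_p(s)$ over the interior vertices $s$ of all paths $p$. It is minimized by taking the $k_p-1$ smallest values for each $p$.

Choose a threshold $\theta_p$ that is at least each of these $k_p-1$ values and at most each of the others. Every path $p$ has exactly $k_p-1$ interior vertices, so

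$$S(P)-\Lambda=\sum_p\Big(\sum_{s\text{ on path }p}(Y_p(s)-\theta_p)^+ +\sum_{s\text{ off path }p}(\theta_p-Y_p(s))^+\Big),$$

where $1\le s<n_p$.

If $Y_p(s)\ge\theta_p$, include an arc from $(p,s)$ to $(p,s+1)$ of length $0$. Its tension is $1$ if $s$ is on the path and $0$ otherwise. If $Y_p(s)<\theta_p$, include an arc from $(p,s+1)$ to $(p,s)$ of length $-1$. Its tension is $1$ if $s$ is off the path and $0$ otherwise. In either case let $\gamma_a=|Y_p(s)-\theta_p|$. Then

$$S(P)-\Lambda=\sum_{\text{vertex arcs}}\gamma_a\sigma_a. \tag{6}$$

The capacity $c_a$ is $\min\{\gamma_a,\Delta\}$ rounded down to a multiple of $\delta$.

*Array arcs.* Apply Proposition 6 to each $g_e$, and let $c_e(z)$ denote the resulting cut function. For each of its arcs $a=(i,s;j,t)$, include an arc with the same capacity from $(p(e,i),s)$ to $(p(e,j),t)$, of length $o(e,j)-o(e,i)$.

The next lemma shows that this single arc accounts for all the windows of $f_e$. Square brackets denote indicators.

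**LEMMA 7.** *For any solution and any array arc $a=(i,s;j,t)$ of $g_e$, the number of windows $z_e(r)$ that cut $a$ is $\sigma_a^+$. Moreover,*

$$\sum_r\big([z_e(r)_i\ge s]-[z_e(r)_j\ge t]\big)=\sigma_a .$$

*Proof.* Let $r_1=h(p(e,i),s)-o(e,i)$ and $r_2=h(p(e,j),t)-o(e,j)$. Both lie in $[-2M,2M]$, and $r_2-r_1=\sigma_a$. We have $z_e(r)_i\ge s$ exactly when $r\ge r_1$, and $z_e(r)_j\ge t$ exactly when $r\ge r_2$. Both claims follow. ∎

For an integer vector $h$, let $C(h)=\sum_a c_a\sigma_a^+$, where the sum is over all arcs. We write $C(P)$ when $h$ represents $P$.

**LEMMA 8.** *Every solution $P$ satisfies $C(P)\le F(P)-\Lambda$. If $C(P)<\Delta$, then*

$$F(P)-\Lambda\le K\,C(P)+\Delta/4 .$$

*Proof.* The rigid arcs contribute nothing to $C(P)$. By Lemma 7,

$$C(P)=\sum_{\text{vertex arcs}}c_a\sigma_a+\sum_{e,r}c_e(z_e(r)).$$

The first claim follows from (2), (6), and the first part of Proposition 6.

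Suppose that $C(P)<\Delta=2^{L-1}\delta$. Every vertex arc with tension $1$ has $c_a<\Delta$, and hence $\gamma_a\le c_a+\delta$. There are at most $M$ vertex arcs. Every window has $c_e(z_e(r))<2^{L-1}\delta$, and hence $g_e(z_e(r))\le K(c_e(z_e(r))+\delta)$. There are at most $5M^2$ windows. Summing gives $F(P)-\Lambda\le K(C(P)+6M^2\delta)$. Now apply (4). ∎

**Step 2.** Compute a circulation $\varphi$, with $0\le\varphi_a\le c_a$, that minimizes $\sum_a\ell_a\varphi_a$. Let $V=-\sum_a\ell_a\varphi_a$. By flow conservation, every vector $h$ satisfies

$$\sum_a\varphi_a\sigma_a=V. \tag{7}$$

**LEMMA 9.** *With one more minimum cost flow computation, we can find a solution $P$ with $C(P)=V$.*

*Proof.* The residual network of $\varphi$ has no cycle of negative length. Add a source with an arc of length $0$ to every node, and let $h$ be the vector of distances from this source. These distances are integers.

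To compute them, send one unit of flow from the source to every node at minimum cost. Use the residual arcs and the new arcs, each with capacity equal to the number of nodes. A shortest path tree gives a flow whose cost is the sum of the distances, and no flow costs less. Hence an optimal flow uses only arcs along which $h$ increases by exactly the arc length. Every node is reachable from the source along arcs with positive flow, so a graph search recovers $h$.

Subtract a constant from $h$ so that it vanishes at the root. By the triangle inequality, $\sigma_a\le0$ whenever $\varphi_a<c_a$, and $\sigma_a\ge0$ whenever $\varphi_a>0$. Thus $c_a\sigma_a^+=\varphi_a\sigma_a$ for every arc, and $C(h)=V$ by (7).

For any vector $h'$, we have $c_a\sigma_a^+\ge\varphi_a\sigma_a$, so $C(h')\ge V$. Take $h'$ to be the heights of an optimal solution. Lemma 8 and (3) then give $V\le\Delta$. A rigid arc with positive tension under $h$ would contribute at least $2\Delta$ to $C(h)$. Hence there is no such arc, and $h$ represents a solution. ∎

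**Step 3.** If $V<\Delta/(4K)$, then Lemmas 8 and 9 give $F(P)-\Lambda\le\Delta/2$, and the stage ends. Otherwise, replace each $y_e$ by

$$y'_e(z)=y_e(z)+\sum_{a=(i,s;j,t)}\varphi_a\big([z_i\ge s]-[z_j\ge t]\big),$$

where the sum is over the array arcs of $g_e$, and return to Step 1.

**LEMMA 10.** *Each $y'_e$ is separable, and each $f_e-y'_e$ is reduced. The new lower bound $\Lambda'$ is at least $\Lambda+V$.*

*Proof.* The added sum is separable and vanishes at $\bot$ and $\top$. Its term for arc $a$ is at most $c_a$ if $z$ cuts $a$, and is at most $0$ otherwise. The sum is therefore at most $c_e(z)\le g_e(z)$. This proves the first two claims.

Consider any solution $P$, and let $S'(P)$ be defined from the arrays $y'_e$. By Lemma 7 and (6),

$$S'(P)-\Lambda=\sum_{\text{vertex arcs}}\gamma_a\sigma_a+\sum_{\text{array arcs}}\varphi_a\sigma_a .$$

On a vertex arc we have $\gamma_a\ge\varphi_a$ and $\sigma_a\ge0$. On a rigid arc we have $\varphi_a\sigma_a\le0$. Thus the right-hand side is at least $\sum_a\varphi_a\sigma_a$, taken over all arcs, and this equals $V$ by (7). Minimizing over $P$ completes the proof. ∎

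### 3.1. *Time and Space Complexity*

Each update increases $\Lambda$ by at least $\Delta/(4K)$, and $\Lambda$ never exceeds $F^*$. By (3), a stage has at most $4K+1=O(\log M)$ iterations. There are $O(\log(MU/\varepsilon))$ stages. The final solution satisfies $F(P)-F^*\le F(P)-\Lambda\le\varepsilon$.

The arrays $y_{e,j}$ are stored as tables of total size $O(M)$. An entry of $g_e$ thus costs one evaluation of $f_e$ and constant additional time. By Proposition 6, Step 1 takes $O(M\log^{d+2}M)$ time and evaluations. This includes finding the thresholds $\theta_p$ by sorting and rounding the capacities by binary search.

The network has $O(M\log M)$ arcs, and its lengths are at most $2M$ in absolute value. Measured in units of $\delta$, its capacities are integers no larger than $2^L=M^{O(1)}$. Loops and parallel arcs may be subdivided. Step 2 therefore takes $M^{1+o(1)}$ time by [9]. Step 3 takes $O(M\log M)$ time using prefix sums. Multiplying by the number of iterations proves Theorem 3. The space is $M^{1+o(1)}$.

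If the entries and $U$ are integers, then $\varepsilon=1/2$ yields an optimal solution. All stored numbers are then dyadic rationals with $O(\log(MU))$ fractional bits. An update changes a table entry by $O(\Delta M\log M)$, and $\Delta$ is halved after each stage. So the integer parts also have $O(\log(MU))$ bits.

### 3.2. *Labelings and Paths of Higher Order*

*Proof of Theorem 1.* Represent $x_p$ by a path with $k_p=2$ and $n_p=b_p+1$, whose interior vertex is $x_p$. Set all shifts to $0$. Extend each array by treating label $0$ as label $1$ and label $b_p+1$ as label $b_p$. This replacement commutes with $\wedge$ and $\vee$, so the extended arrays are Monge. The windows with $r=1$ give the weight of the labeling, and all other windows are independent of the labeling. The size at most doubles. Now apply Theorem 3. ∎

For Theorem 2 we extend $w$ to the whole box, by the standard device for submodular functions on ring families [22].

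**LEMMA 11.** *A Monge weight $w$ of order $d$ with $|w|\le U$ extends to a Monge array $\hat w$ on $\{0,\dots,n\}^d$ with $|\hat w|\le(2dn+1)U$. An entry of $\hat w$ can be evaluated in constant time, and $\hat w$ is integral if $w$ and $U$ are.*

*Proof.* Define $s^\dagger=s+1$ for $0<s<n$, and $s^\dagger=s$ for $s\in\{0,n\}$. A tuple is admissible exactly when $z_{j+1}\ge z_j^\dagger$ for all $j<d$. The map $s\mapsto s^\dagger$ is nondecreasing. Hence every tuple $z$ has a least admissible tuple $\bar z\ge z$, given by $\bar z_1=z_1$ and $\bar z_{j+1}=\max\{z_{j+1},\bar z_j^\dagger\}$.

On admissible tuples, the function $\psi(u)=w(u)+2U\|u\|$ is nondecreasing and satisfies (1). The tuples $\bar z\wedge\bar z'$ and $\bar z\vee\bar z'$ are admissible and are at least $z\wedge z'$ and $z\vee z'$, respectively. Therefore

$$\psi(\overline{z\wedge z'})+\psi(\overline{z\vee z'})\le\psi(\bar z\wedge\bar z')+\psi(\bar z\vee\bar z')\le\psi(\bar z)+\psi(\bar z').$$

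The array $\hat w(z)=\psi(\bar z)-2U\|z\|$ has the required properties. ∎

Let $W(k)$ be the minimum weight of a $k$-link path. The next proposition extends to every order the convexity known for order two [3, 8, 20].

**PROPOSITION 12.** *For $1<k<n$, we have $2W(k)\le W(k-1)+W(k+1)$.*

*Proof.* Take an optimal $(k+1)$-link path, which equals $0$ exactly for $r\le0$ and $n$ exactly for $r\ge k+1$. Take an optimal $(k-1)$-link path and delay it by one index, so that it equals $0$ exactly for $r\le1$ and $n$ exactly for $r\ge k$. Their pointwise maximum is a $k$-link path, and their pointwise minimum is a $k$-link path delayed by one index.

Sum (1) over the windows in a sufficiently large range of $r$. The all-$0$ windows occur equally often on the two sides, as do the all-$n$ windows. Canceling them proves the inequality. ∎

*Proof of Theorem 2.* Apply Theorem 3 to one path and the one array $\hat w$, with shifts $0,\dots,d-1$. Here $M=dn$. Every window is admissible, and the all-$0$ and all-$n$ windows contribute an amount that depends only on $k$. Thus we obtain a minimum weight $k$-link path.

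By Proposition 12, the best number of links can be found by binary search on the sign of $W(k+1)-W(k)$. This takes $O(\log n)$ further applications. ∎

The statements for real entries follow from the same reductions, with general $\varepsilon$ in Theorem 3.

## 4. APPLICATIONS

The first two applications use Theorem 1. The last two use Theorem 3 with two-dimensional arrays and large shifts.

*Application I.* Given a connected graph with $m\ge1$ edges, we want labels $x_p\in\{1,\dots,b\}$ that minimize

$$\sum_p u_p(x_p)+\sum_{\text{edges }pq}\phi_{pq}(x_p-x_q),$$

where the data costs $u_p$ are arbitrary and the functions $\phi_{pq}$ are convex. This is the Markov random field model of Ishikawa [17], used in stereo matching and image restoration. All its terms are Monge, and $M=O(mb)$. For integer values bounded by $U$, we obtain an exact solution in $(mb)^{1+o(1)}\log U$ time. The network of [17] has $\Theta(mb^2)$ arcs already for quadratic $\phi_{pq}$. On a graph of bounded degree with polynomially bounded values, our running time is almost linear in the size of the table of data costs.

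*Application II.* Each of $N$ products is made at a level $x_p\in\{1,\dots,b\}$, at an arbitrary net cost $u_p(x_p)$. Each of $m$ resources is shared by at most $d$ products, for a fixed $d$. Resource $e$ costs $\phi_e(\sum_p\alpha_{ep}x_p)$, where $\alpha_{ep}\ge0$ and $\phi_e$ is concave. Passing from two tuples to their minimum and maximum keeps the total of the two arguments of $\phi_e$ fixed and moves them apart. Hence these terms are Monge. If all costs are integers bounded by $U$, then an optimal plan can be found in $((N+m)b)^{1+o(1)}\log U$ time.

*Application III.* A source takes $n$ sorted real values with given positive probabilities. For $s<t$, let $D(s,t)$ be the least weighted squared error incurred by representing the values numbered $s+1,\dots,t$ by a single number. Put $D(s,t)=0$ for $s\ge t$. After linear preprocessing, an entry of $D$ takes constant time.

The array $D$ is Monge. It suffices to check that

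$$D(s,t)+D(s+1,t+1)\le D(s,t+1)+D(s+1,t).$$

For $s+1<t$, this is the known Monge property of quantization error [3, 24]. For $s\ge t-1$, the left-hand side is zero.

A *staggered quantizer with $q$ descriptions* chooses a $k$-link path of thresholds $v(r)$. Each description uses the thresholds whose indices lie in one residue class modulo $q$, and each is lost independently with probability $\pi$. The receiver learns the cell between two consecutive surviving thresholds. The expected error is

$$\pi^qD(0,n)+\sum_{j=1}^q\omega_j\sum_r D(v(r),v(r+j)),$$

where $\omega_j=(1-\pi)^2\pi^{j-1}$ for $j<q$, and $\omega_q=(1-\pi)\pi^{q-1}$.

This is a coupled path problem with $q$ arrays and $M=2qn$. For $0<\varepsilon\le1/2$, we minimize the expected error to within $\varepsilon D(0,n)$ in $(qn)^{1+o(1)}\log(1/\varepsilon)$ time. For $q=2$, the exact algorithms of Dumitrescu and Wu [13, 14] take time at least quadratic in $n$.

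*Application IV.* With $D$ as above, we want a $k$-cell quantizer of minimum error such that no interval in a given family contains more than $q$ thresholds. Here $1\le q\le n$, and the family consists of $O(n)$ subintervals of $\{1,\dots,n-1\}$. The direct dynamic program has to remember the last $q$ thresholds.

Let $\rho(s)$ be one more than the largest right endpoint of an interval that starts at or before $s$, and let $\rho(s)=0$ if there is no such interval. The restriction is equivalent to $v(r+q)\ge\rho(v(r))$ for all $r$. Since $\rho$ is nondecreasing, the array $2D(0,n)\,(\rho(s)-t)^+$ is Monge. We attach it to the path with shifts $0$ and $q$, and attach $D$ with shifts $0$ and $1$.

Assume that $n\ge2$ and that a feasible quantizer exists. Every feasible quantizer has weight at most $D(0,n)$, and every infeasible one has weight at least $2D(0,n)$. Hence, for $0<\varepsilon\le1/2$, Theorem 3 finds a feasible quantizer within $\varepsilon D(0,n)$ of the optimum in $n^{1+o(1)}\log(1/\varepsilon)$ time, independently of $k$ and $q$.
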